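# The Exact Frontier of Distributional Regret: A Complete Class Theorem for Two-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm has one regret distribution for each instance and horizon. We determine exactly which such families cannot be improved, for two arms with rewards in a one-parameter exponential family. Given any algorithm, we construct a threshold rule on the difference of the empirical means whose regret is no larger on every instance, at every horizon and at every confidence level. No constant factor is lost. The thresholds are chosen to reproduce the algorithm's allocation when the arms are tied. Conversely, no threshold rule can be improved, so these tie allocations parametrize the Pareto frontier. In particular, Thompson sampling is strictly dominated. For Gaussian rewards, every achievable gap-dependent guarantee is achieved by an index $\hat\mu+\beta(t,N)$. With three or more arms, finite bonuses of this form remain unimprovable, but they no longer dominate every algorithm.

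**Keywords:** distributional regret, multi-armed bandit, complete class, Thompson sampling

## 1 Introduction

Bandit algorithms with similar expected regret can differ greatly in how often they fail. UCB has polynomial regret tails (Audibert et al., 2009), and asymptotic optimality forces heavy tails (Fan and Glynn, 2025). Larger exploration bonuses give lighter tails at a cost in expectation (Simchi-Levi et al., 2023). Lee and Oh (2026) study this trade-off through the whole quantile function of regret, and obtain optimal orders with the bonus $\min\{c_{1,t}/N,\,c_{2,t}/\sqrt N\}$.

These works choose a family of bonuses and compare it with lower bounds for particular summaries of regret. Two underlying questions remain. *Which regret distributions can be achieved together? Is anything lost by using a bonus at all?* We answer both exactly for two arms.

**Main Contribution.** We introduce *calibration*, which turns any two-armed algorithm into a threshold rule using only its behavior on identical arms.

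- Calibration never increases any regret quantile, on any instance or at any horizon (Theorem 1). The unimprovable algorithms are precisely the threshold rules (Theorem 2).
- One rule strictly improves on Thompson sampling on all instances with distinct means and at all horizons $T\ge3$ (Corollary 3).
- For Gaussian rewards, a bonus depending only on time and the arm's count matches the gap-dependent guarantees of any algorithm (Theorem 4). This extends approximately to non-Gaussian noise (Corollary 5). Calibrating Pólya's urn, which ignores the rewards, gives an asymptotically optimal algorithm (Theorem 6).
- For any number of arms, finite bonus rules are unimprovable and Bernoulli Thompson sampling is not. However, Theorem 4 fails from three arms on (Theorem 7). The lower-bound half of our argument also applies to Markov decision processes (Theorem 8).

### 1.1 Related Works

**Regret tails and allocations.** Lower bounds on regret tails come from changes of measure (Lattimore and Szepesvári, 2020, Chapter 17; Fan and Glynn, 2025; Panda and Agrawal, 2026). They identify orders or exponents, whereas we compare the probabilities themselves. Kalvit and Zeevi (2021) study how UCB and Thompson sampling divide pulls between tied arms, and Halder et al. (2026) study the tension between stable allocations and regret.

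**Comparison with Lee and Oh (2026).** Our starting point is their criterion, together with their use of arbitrary bonus parameters. They give explicit bounds for bandits and reinforcement learning, which our results do not replace. We characterize the frontier over all two-armed algorithms, and their bandit algorithm lies exactly on it.

**Comparison with Fabius and van Zwet (1970).** This is the closest bandit result known to us. For two Bernoulli arms, a fixed horizon and expected regret, they prove monotonicity properties of admissible strategies. We construct one improvement that works for all horizons and quantiles together, in every one-parameter exponential family, and we prove the converse.

**Sequential testing.** A single step of our construction is the classical improvement of a test by a monotone test (Karlin and Rubin, 1956; Lehmann and Romano, 2005, Chapter 4). Kiefer and Weiss (1957) give complete classes of sequential tests. Setting boundaries by their null probabilities is the error-spending idea of Lan and DeMets (1983), which Tsiatis and Mehta (2003) use to dominate adaptive trial designs. In a test, crossing a boundary ends the experiment. In a bandit, it changes the later data and decisions, and this is the difficulty we address.

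The proofs also borrow the interchange of two pulls (Feldman, 1962; Berry, 1972), an integral in the style of Myerson's (1981) payment formula, Hunt–Stein averaging, and the Gaussian reduction of Robbins and Siegmund (1974).

## 2 Preliminaries

### 2.1 Multi-Armed Bandits

An instance $M$ has $A$ arms with means $\mu_1,\dots,\mu_A$. In round $t$, an algorithm $\pi$ pulls an arm $a_t$ and observes a fresh reward $R_t$ from it. The algorithm may randomize and use the whole history. An algorithm tuned to a horizon is continued arbitrarily beyond it.

After $t$ rounds, arm $a$ has count $N_a(t)$, reward sum $S_a(t)$ and empirical mean $\hat\mu_a$. The pooled reward is $Y(t)=\sum_aS_a(t)$. The regret is
$$\mathrm{Reg}^\pi_M(T)=\sum_a\big(\max_j\mu_j-\mu_a\big)N_a(T).$$

### 2.2 Definitions and Notations

The *state* is $(N(t),S(t))$. The $\sigma$-field $\mathcal F_t$ contains the first $t$ rounds and the algorithm's random seed, so it determines $a_{t+1}$. We write $e_a$ for a unit vector, $|n|=\sum_an_a$, and $\Phi$ for the standard normal distribution function. For two arms with distinct means, $N_-(T)$ is the count of the worse arm.

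## 3 Distributional Regret and Domination

Following Lee and Oh (2026), define for $\delta\in(0,1)$
$$\mathrm{Reg}^\pi_M(T,\delta)=\inf\{x:\mathbb P(\mathrm{Reg}^\pi_M(T)>x)\le\delta\}.$$

**Definition (Domination).** An algorithm $\pi'$ *dominates* $\pi$ if $\mathrm{Reg}^{\pi'}_M(T,\delta)\le\mathrm{Reg}^\pi_M(T,\delta)$ for all $M,T,\delta$. An algorithm is *admissible* if every algorithm that dominates it has the same regret distributions.

Domination means that regret is stochastically no larger for all $M$ and $T$. It therefore preserves every upper bound on expected, high-probability, Bayesian or minimax regret.

## 4 Assumptions

**Assumption 1.** Arm $a$ has reward law $P_{\theta_a}$, where $P_\theta(dx)=e^{\theta x-\psi(\theta)}\nu(dx)$. The parameter ranges over an open interval, and $\nu$ is not a point mass.

Examples are Bernoulli, Poisson, exponential and fixed-variance Gaussian rewards. The mean $\psi'(\theta)$ is strictly increasing. Assumption 1 is in force except in Corollary 5.

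For every algorithm,
$$\frac{d\mathbb P_{M'}}{d\mathbb P_M}\Big|_{\mathcal F_t}=\exp\sum_a\Big[(\theta_a'-\theta_a)S_a(t)-N_a(t)\big(\psi(\theta_a')-\psi(\theta_a)\big)\Big].\tag{1}$$
Consequently, probabilities of events in $\mathcal F_t$ are continuous in the instance. Also, the conditional law of $a_{t+1}$ given the state does not depend on the instance.

Two algorithms are *equivalent* if they give the same law to $(N(t),S(t),a_{t+1})$ for every $t$. By (1), it suffices to check this on one instance.

For two arms, the *contrast* of $M$ is $\kappa(M)=\theta_1-\theta_2$. The instance is *tied* if $\kappa(M)=0$.

## 5 Algorithm: Calibration

Let $A=2$. A *threshold rule* is given by measurable functions $b(n,y)\in[-\infty,\infty]$ and $r(n,y)\in[0,1]$. It pulls arm 1 if $S_1>b(N,Y)$ and arm 2 if $S_1<b(N,Y)$. At equality, it pulls arm 1 with probability $r(N,Y)$.

For fixed positive counts and fixed $Y$, the difference $\hat\mu_1-\hat\mu_2$ increases with $S_1$. A threshold rule is thus a bonus rule whose bonus may depend on both counts and the pooled mean.

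The *allocation law* of $\pi$ under an instance $M_0$ is the sequence of laws of $(N(t),Y(t),a_{t+1})$, $t\ge0$. If $M_0$ is tied, we call it the *tie law*. By (1), the tie law under one tied instance determines it under all others.

> **Algorithm 1: Calibration**
>
> **Input:** an algorithm $\pi$ and a reference instance $M_0$.
>
> For $t=0,1,\dots$, and all $(n,y)$ with $|n|=t$:
> 1. Let $p=\mathbb P^\pi_{M_0}(a_{t+1}=1\mid N(t)=n,\,Y(t)=y)$.
> 2. Let $F$ be the conditional distribution function of $S_1(t)$ given $(n,y)$, under $M_0$, for the rule built so far.
> 3. Set $b(n,y)=\inf\{z:F(z)\ge1-p\}$.
> 4. Set $r(n,y)=\dfrac{F(b)-(1-p)}{F(b)-F(b-)}$ if $F$ has an atom at $b$, and $r(n,y)=0$ otherwise.
>
> **Output:** the threshold rule $\pi^*$ given by $(b,r)$.

If $\nu$ has a density, $\pi^*$ is almost surely deterministic once both arms have been pulled. For Bernoulli rewards and an algorithm specified by its action probabilities at each state, round $t$ takes $O(t^3)$ arithmetic operations.

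## 6 Main Results

### 6.1 The Frontier for Two Arms

The proofs for this subsection are in Appendix B.

**Theorem 1.** *Let $A=2$, and let $\pi^*$ be the calibration of any algorithm $\pi$ at $M_0$. For every $M$, $T$ and $k$,*
$$\mathbb P_M^{\pi^*}(N_1(T)\ge k)\ge\mathbb P_M^\pi(N_1(T)\ge k)\qquad\text{if }\kappa(M)\ge\kappa(M_0),$$
*and the reverse inequality holds if $\kappa(M)\le\kappa(M_0)$. In particular, if $M_0$ is tied, then*
$$\mathrm{Reg}^{\pi^*}_M(T,\delta)\le\mathrm{Reg}^\pi_M(T,\delta)\qquad\text{for all }M,\ T,\ \delta.$$

**Theorem 2.** *A two-armed algorithm is admissible if and only if it is equivalent to a threshold rule. Each tie law belongs to exactly one admissible algorithm, up to equivalence, and that algorithm dominates all others with this tie law. Different tie laws give different families of regret distributions.*

**Discussion of Theorems 1 and 2.** A collection of upper bounds on regret quantiles, over any instances and horizons, is achievable if and only if a threshold rule achieves it.

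Consider an index that depends on time and on the arm's own count and mean, and is strictly increasing in the mean. It defines a threshold rule. Hence UCB, MOSS, KL-UCB and the bandit version of Lee and Oh's EQO+ all lie on the frontier. Here admissibility concerns all horizons together, and such a rule may still be improvable at one prescribed horizon.

Theorem 1 is also an exact lower bound. Suppose arm 2 is best under $M_0$. By Lemma B.1, the allocation law carries the same information as the regret distributions on instances of contrast $\kappa(M_0)$. Among algorithms with those distributions, $\pi^*$ has the smallest regret on every instance where arm 1 is best. This is the trade-off that change-of-measure inequalities estimate.

Call an algorithm *fully randomized* if it gives each arm positive probability after every history. Examples are Thompson (1933) sampling with a proper conjugate prior and $\varepsilon$-greedy.

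**Corollary 3.** *Let $\pi$ be a fully randomized two-armed algorithm, and let $\pi^*$ be its calibration at a tie. On every instance with distinct means,*
$$\mathbb P^{\pi^*}_M(N_-(T)\ge k)<\mathbb P^\pi_M(N_-(T)\ge k)\qquad\text{for all }2\le k\le T-1.$$
*In particular, $\pi^*$ has strictly smaller expected regret at every $T\ge3$.*

### 6.2 Bonuses That Depend Only on Time and Count

A *bonus rule* pulls each arm once, in order. It then maximizes $\hat\mu_a+\beta(t,N_a(t))$, where $\beta$ takes values in $[-\infty,\infty]$. Ties go to the largest label.

Let $\mathcal G_\Delta$ be the set of two-armed unit-variance Gaussian instances with arbitrary real means and gap $\Delta>0$. The best gap-dependent tail bound that $\pi$ satisfies is
$$\bar F^\pi(\Delta,T,k)=\sup_{M\in\mathcal G_\Delta}\mathbb P_M^\pi(N_-(T)\ge k).$$
The proofs for this subsection are in Appendix C.

**Theorem 4.** *Let $\pi$ be any two-armed algorithm that begins by pulling each arm once. There is a bonus $\beta$ such that, for all $\Delta>0$, $M\in\mathcal G_\Delta$, $T\ge2$, $k$ and $\delta$,*
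$$\mathbb P^\beta_M(N_-(T)\ge k)\le\bar F^\pi(\Delta,T,k),\qquad \mathrm{Reg}^\beta_M(T,\delta)\le\sup_{M'\in\mathcal G_\Delta}\mathrm{Reg}^\pi_{M'}(T,\delta).$$

**Corollary 5.** *For every two-armed algorithm $\pi$ and integer $m\ge1$, there is a bonus $\beta$ with the following property. Suppose each arm's noise has mean zero, variance one and a finite moment generating function near zero. Then, for every $c>0$, gap $\Delta>0$, $T\ge2$ and $k\ge1$,*
$$\mathbb P^\beta(N_-(T)\ge k+m)\le\Phi\Big(\Phi^{-1}\big(\bar F^\pi(\Delta,T,k)\big)+\frac{C\log T}{\sqrt m}\Big)+T^{-c},$$
*where $C$ depends only on $c$ and the noise laws.*

With $m=\lceil\log^4T\rceil$, the right side is at most $(1+o(1))\bar F^\pi+O(T^{-c})$. Outside exponential families, a bonus rule therefore nearly matches the Gaussian guarantee of $\pi$, at the price of polylogarithmically many pulls.

The gain from calibration can be very large. *Pólya's urn* pulls each arm once and then pulls arm $a$ with probability $N_a(t)/t$. Its expected regret is linear.

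**Theorem 6.** *Let $\beta$ be the bonus constructed from Pólya's urn in the proof of Theorem 4. Under a tie, $N_1(t)$ is uniform on $\{1,\dots,t-1\}$ for all $t\ge2$. For every $M\in\mathcal G_\Delta$,*
$$\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}^\beta_M(T)]}{\log T}\le\frac2\Delta,$$
*which is the optimal constant of Lai and Robbins (1985).*

### 6.3 More Arms and Reinforcement Learning

The proofs for this subsection are in Appendix D.

**Theorem 7.** *Let $A\ge2$.*

1. *Let $U$ be a real function of the count vector. Consider the rule that pulls each arm once, in order, and then maximizes $\hat\mu_a+U(N+e_a)$. If the maximizer is almost surely unique, every algorithm that dominates this rule is equivalent to it.*
2. *For Bernoulli rewards, every fully randomized algorithm is dominated by one that has strictly smaller expected regret whenever $T\ge3$ and the means are not all equal.*
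3. *For Gaussian rewards and $A\ge3$, some algorithm is dominated by no bonus rule. It can be taken shift-invariant and, after its first $A$ rounds, symmetric in the arms.*

Part 1 covers all finite bonuses: take $U(n)=\sum_a\sum_{j=1}^{n_a-1}\beta(|n|-1,j)$. Uniqueness holds if $\nu$ has a density. For Bernoulli rewards, a fixed tie-breaking order can be absorbed into $U$.

Now consider a bandit or an episodic MDP, with time counted in steps. Single out one arm or state-action pair whose rewards have law $P_\theta$, independently of the past and of the next state. Keep the rest of the model fixed, and let $V(t)$ count the visits to this pair.

**Theorem 8.** *Fix an algorithm and $\theta_0$. The laws of $V(t)$ under $\theta_0$ determine a sampling process that draws a new reward whenever its running sum exceeds a threshold, with randomization at equality. The threshold depends only on time and the number of draws $V^*(t)$. For every $t$, $V^*(t)$ has the law of $V(t)$ under $\theta_0$, and is stochastically at least $V(t)$ under every $\theta>\theta_0$.*

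In a bandit, this process is itself an algorithm. The bound on $V(t)$ is then the best possible given its laws under $\theta_0$.

## 7 Proof Sketch

For one decision, Theorem 1 is the Neyman–Pearson lemma conditional on the counts and the pooled reward. That lemma cannot simply be iterated, because improving one decision changes the states at which later decisions are made.

The first step is to show that forcing a pull of arm 1 never lowers the chance of ending with at least $k$ pulls of arm 1. Pulling arms $1,2$ and pulling arms $2,1$ lead to the same state distribution. A trajectory that is ahead can therefore be caught, but not overtaken.

The second step integrates this chance, weighted by the likelihood ratio, over all smaller values of $S_1$. The expected increase of the resulting potential is at most a price for pulling arm 1, and the price depends only on $(N,Y)$. The threshold rule attains equality in every round. Algorithms with the same allocation law have the same total expected price, so the threshold rule is best.

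## 8 Conclusion

For two arms, threshold rules form the entire frontier of distributional regret, and each is determined by its allocation between tied arms. Our description is recursive rather than in closed form, and we do not quantify the gain over Thompson sampling. Describing the frontier for three or more arms, and for MDPs, remains open.

## Appendix A. Controlled Walks

Theorems 1, 4 and 8 follow from one comparison lemma, which we prove here.

For $n\in\{0,1,\dots\}^2$ and $a\in\{1,2\}$, let $K_{n,a}$ be a probability law on $\mathbb R^2$. For measurable $f\ge0$, put
$$K_af(n,y,z)=\int f(n+e_a,\,y+\xi,\,z+\zeta)\,K_{n,a}(d\xi,d\zeta).$$
We assume $K_1K_2=K_2K_1$.

A *controlled walk* is a process $X_t=(N(t),Y(t),Z(t))$ with $X_0=0$, together with actions, such that $(X_t,a_{t+1})$ is adapted to a filtration and
$$\mathbb E[f(X_{t+1})\mid\mathcal F_t]=K_{a_{t+1}}f(X_t).$$
It is a *threshold walk* if, for some measurable $b$, almost surely $Z\ge b(N,Y)$ when action 1 is taken and $Z\le b(N,Y)$ when action 2 is taken. Allocation laws are defined as in Section 5.

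**Lemma A.1.** *Applied to a controlled walk, with $Z$ in place of $S_1$, Algorithm 1 gives a threshold walk with the same allocation law.*

*Proof.* Suppose the laws of $(N(t),Y(t))$ agree. Take $F$ to be a regular conditional distribution, so that $b$ and $r$ are measurable. Steps 3 and 4 give action 1 conditional probability exactly $p$. Hence the laws of $(N(t),Y(t),a_{t+1})$ agree. Through the kernels $K_{n,a}$, these determine the law of $(N(t+1),Y(t+1))$. ∎

**Lemma A.2 (Comparison).** *Let $L(n,y,z)=e^{\gamma z+\alpha y-c(n)}$ satisfy $K_1L=K_2L=L$. Suppose a threshold walk, with expectation $\mathbb E^*$, and another controlled walk have the same law of $(N(t),Y(t),a_{t+1})$ for each $t<T$. If $\gamma\ge0$, then*
$$\mathbb E^*[L(X_T);N_1(T)\ge k]\ge\mathbb E[L(X_T);N_1(T)\ge k].$$
*If $\gamma\le0$, the same inequality holds with $N_2$ in place of $N_1$.*

*Proof.* If $\gamma=0$, both sides depend only on the common law of $(N(T),Y(T))$. The case $\gamma<0$ reduces to $\gamma>0$ by exchanging the labels and negating $z$ and $b$. So let $\gamma>0$.

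*Step 1: interchange.* For $|n|\le T$ and all real $y,z$, define $H$ backwards by
$$H=\begin{cases}L\,\mathbf 1\{n_1\ge k\}&|n|=T,\\ K_1H&|n|<T,\ z>b(n,y),\\ K_2H&|n|<T,\ z\le b(n,y).\end{cases}$$
Then $0\le H\le L$. We claim that $J:=K_1H-K_2H\ge0$ for $|n|<T$.

On level $|n|=T-1$, we have $J=L\,\mathbf 1\{n_1=k-1\}\ge0$. Suppose the claim holds on level $t+1$. On that level $K_2H\le H\le K_1H$, because $H$ equals one of the two. Hence on level $t$,
$$K_1H\ge K_1K_2H=K_2K_1H\ge K_2H.$$

*Step 2: potential and price.* Define
$$\Psi(n,y,z)=\gamma\int_{-\infty}^zH(n,y,v)\,dv,\qquad \lambda(n,y)=\gamma\int_{-\infty}^{b(n,y)}J(n,y,v)\,dv\in[0,\infty].$$
Since $\gamma\int_{-\infty}^zL(n,y,v)\,dv=L(n,y,z)$, we have $0\le\Psi\le L$. On level $T$ we have $\Psi=L\,\mathbf 1\{n_1\ge k\}$.

The increments do not depend on $z$, so Tonelli's theorem gives $K_a\Psi=\gamma\int_{-\infty}^zK_aH\,dv$. Also, $K_1H-H=J\,\mathbf 1\{z\le b\}$ and $K_2H-H=-J\,\mathbf 1\{z>b\}$. Therefore
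$$K_1\Psi-\Psi=\gamma\int_{-\infty}^{\min(z,b)}J\,dv\le\lambda,\qquad K_2\Psi-\Psi=-\gamma\int_{\min(z,b)}^zJ\,dv\le0.$$
The first inequality is an equality when $z\ge b$, and the second when $z\le b$.

*Step 3: telescoping.* Each $\Psi(X_t)$ is integrable, since $L(X_t)$ is a martingale. Every controlled walk thus satisfies
$$\mathbb E[L(X_T);N_1(T)\ge k]=\mathbb E\,\Psi(X_T)\le\Psi(0)+\sum_{t<T}\mathbb E\big[\lambda(N(t),Y(t));\,a_{t+1}=1\big].$$
Equality holds for the threshold walk. The right side is the same for both walks. ∎

## Appendix B. Proofs for Section 6.1

### B.1 Proof of Theorem 1

Under $M_0$, every algorithm makes $(N,Y,S_1)$ a controlled walk. The increment of $(Y,S_1)$ is $(R,R)$ for arm 1 and $(R,0)$ for arm 2, where $R$ is that arm's reward. These laws do not depend on $n$, so the operators commute.

Substitute $S_2=Y-S_1$ in (1). The likelihood ratio of $M$ to $M_0$ then has the form required in Lemma A.2, with $\gamma=\kappa(M)-\kappa(M_0)$. Lemmas A.1 and A.2 give the inequalities for the counts.

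If $M_0$ is tied, the better arm's count is stochastically at least as large under $\pi^*$. Since regret equals $|\mu_1-\mu_2|\,N_-(T)$, domination follows. ∎

### B.2 Proof of Theorem 2

**Lemma B.1.** *Suppose two algorithms give the same law to $N_1(t)$, for all $t$, on all instances of contrast $\kappa(M_0)$. Then they have the same allocation law under $M_0$.*

*Proof.* For $|n|=t$,
$$\mathbb P(N(t)=n,\,a_{t+1}=1)=\mathbb P(N_1(t+1)>n_1)-\mathbb P(N_1(t)>n_1).\tag{2}$$
So the laws of $(N(t),a_{t+1})$ agree on these instances. Add $\alpha$ to both parameters of $M_0$ and apply (1). The quantities $\mathbb E_{M_0}[e^{\alpha Y(t)};N(t)=n,\,a_{t+1}=a]$ then agree for all $\alpha$ near zero. Uniqueness of Laplace transforms finishes the proof. ∎

Fix a tied instance, and write $\mathbb E_0$ for expectation under it. The next lemma is the classical one-step comparison.

**Lemma B.2.** *Fix a law of the state at time $t$. Let $\phi,\phi'\in[0,1]$ be functions of the state with $\mathbb E_0[\phi-\phi'\mid N,Y]=0$. Suppose $\phi=1$ when $S_1>b(N,Y)$ and $\phi=0$ when $S_1<b(N,Y)$. If $\kappa(M)>0$, then $\mathbb E_M[\phi-\phi';N=n]\ge0$. Equality requires $\phi=\phi'$ almost surely on $\{N=n\}$.*

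*Proof.* Condition on $N=n$ and $Y=y$. If $b$ is infinite, $\phi$ is constantly 0 or 1, which forces $\phi'=\phi$.

Otherwise, let $L$ be the likelihood ratio, which is strictly increasing in $S_1$. The conditional expectation of $(\phi-\phi')L$ equals that of the nonnegative function $(\phi-\phi')(L-L(n,y,b))$. If it is zero, then $\phi=\phi'$ away from $S_1=b$. Equality of the conditional means extends this to $S_1=b$. ∎

We first show that *an algorithm $\pi$ that dominates a threshold rule $\rho$ is equivalent to it.*

Domination orders the two laws of $N_1(t)$ in one direction when $\kappa>0$ and in the other when $\kappa<0$. By continuity, they agree on tied instances. By Lemma B.1, the tie laws agree.

Suppose the state laws agree at time $t$. Let $\phi$ and $\phi'$ be the conditional probabilities of arm 1 under $\rho$ and $\pi$. For $\kappa(M)>0$, domination and (2) give $\mathbb E_M[\phi-\phi';N=n]\le0$ for every $n$. Lemma B.2 yields $\phi=\phi'$. Hence the state laws agree at time $t+1$, and the claim follows by induction.

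Threshold rules are therefore admissible. Conversely, an admissible $\pi$ has the same regret distributions as its calibration at a tie, by Theorem 1. It thus dominates that threshold rule and is equivalent to it.

Calibration depends only on the tie law, which gives the second assertion. The continuity argument above shows that equal regret distributions imply equal tie laws, which gives the third. ∎

### B.3 Proof of Corollary 3

By symmetry, let arm 1 be better. Put $n=(T-k,k-1)$, whose entries are both positive.

Let $\tilde\pi$ follow $\pi$ for $T-1$ rounds. In round $T$, it uses a threshold test $\phi$ with the same conditional probability of arm 1 as $\pi$, given $(N,Y)$ under the tie. By Lemma A.2, $\pi^*$ is at least as good as $\tilde\pi$ at horizon $T$. By (2) and Lemma B.2, it remains to show that $\phi$ differs from the test $\phi'$ of $\pi$ with positive probability on $\{N=n\}$.

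We have $0<\phi'<1$, so agreement would force $S_1=b(n,Y)$ on this event. Under $\pi$, every action sequence has positive probability whatever the rewards. Hence $S_1$ would also be a function of $Y$ for two independent samples of fixed sizes $n_1,n_2$ from the tied law. Exchangeability would give
$$S_1=\mathbb E[S_1\mid Y]=n_1Y/|n|,$$
that is, $n_2S_1=n_1S_2$. This is impossible for independent nondegenerate sums. ∎

## Appendix C. Proofs for Section 6.2

Represent each arm by an i.i.d. *tape* whose $j$-th entry is the reward of its $j$-th pull. Let $D(n)$ be the average of the first $n_1$ entries of tape 1 minus the average of the first $n_2$ entries of tape 2. Put $I(n)=n_1n_2/|n|$, with $I(0)=0$. For Gaussian tapes, $D(n)\sim\mathcal N(\mu_1-\mu_2,\,1/I(n))$.

An algorithm is *shift-invariant* if it uses the rewards only through the differences $R_j-R_1$. Let $\mathcal H_t$ be generated by its seed and these differences up to time $t$. The next lemma is due to Robbins and Siegmund (1974), and we include a proof.

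**Lemma C.1.** *Let $Z(t)=I(N(t))D(N(t))$, with $Z=0$ until both arms have been pulled. For a shift-invariant algorithm on tied Gaussian arms, $(N,0,Z)$ is a controlled walk with respect to $(\mathcal H_t)$. Its $Z$-increments are $\mathcal N(0,I(n+e_a)-I(n))$. On $\mathcal H_t$, the likelihood ratio for mean difference $\gamma$ is $\exp(\gamma Z-\gamma^2I(N)/2)$.*

*Proof.* Take both means to be zero. The rewards are then i.i.d. standard normal and independent of the seed. Their average $\bar R_t\sim\mathcal N(0,1/t)$ is independent of $\mathcal H_t$, and $Z=S_1-N_1\bar R_t$.

The increment of $Z$ is $R_{t+1}-\bar R_t$, multiplied by $n_2/(t+1)$ for arm 1 and by $-n_1/(t+1)$ for arm 2. Its conditional variance is $n_2^2/(t(t+1))$ or $n_1^2/(t(t+1))$, respectively. In both cases this equals $I(n+e_a)-I(n)$. These variances telescope, so the operators commute.

For means $(\gamma,0)$, the full likelihood ratio is $\exp(\gamma Z+\gamma N_1\bar R_t-\gamma^2N_1/2)$. Integrating out $\bar R_t$ gives the stated formula. ∎

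**Lemma C.2.** *Consider a rule that pulls arm 1 exactly when $D(n)>B(n)$. Start two runs from the same count, with data satisfying $D'(n)\ge D(n)$ from there on. Then $N_1'(t)\ge N_1(t)$ for all $t$.*

*Proof.* Counts grow by zero or one in each round. Whenever the counts coincide, the primed run pulls arm 1 if the other run does. ∎

### C.1 Proof of Theorem 4

*Step 1: averaging.* For an integer $q\ge1$, let $\pi_q$ relabel the arms by a fair coin, draw $W$ uniformly from $[-q,q]$, and run $\pi$ on the rewards $R_t-R_1+W$. This algorithm is symmetric and shift-invariant.

Condition on the tapes, the coin and the seed of $\pi$. The total variation distance between $W-R_1$ and $W$ is then at most $|R_1|/(2q)$. Shifting the tapes by the independent variable $W$ produces a random instance in $\mathcal G_\Delta$. Hence
$$\mathbb P_M^{\pi_q}(N_-(T)\ge k)\le\bar F^\pi(\Delta,T,k)+\frac{\mathbb E_M|R_1|}{2q}.\tag{3}$$

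*Step 2: calibration.* Apply Lemmas A.1 and A.2 to the walk of Lemma C.1. The resulting rule is shift-invariant, begins by pulling each arm once, and also satisfies (3).

At every reachable count with both entries positive, $Z$ has a positive density, because its last increment is a nondegenerate Gaussian. The threshold there is therefore unique. Write the rule as $D(n)>B_q(n)$, with $B_q=0$ at unreachable counts.

The tie law of $\pi_q$ is symmetric. By induction on $t$, uniqueness shows that the calibrated state law is invariant under $(n_1,n_2,z)\mapsto(n_2,n_1,-z)$, and that $B_q(n_2,n_1)=-B_q(n_1,n_2)$.

*Step 3: limit.* Choose a subsequence along which $B_q(n)\to B(n)\in[-\infty,\infty]$ for all $n$. On any instance, almost surely $D(n)\ne B(n)$ for every $n$. The counts at time $T$ therefore converge almost surely. Passing to the limit in (3) gives the tail bound for the rule with thresholds $B$.

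Since $B$ is antisymmetric, this rule is the bonus rule with $\beta(t,j)=-B(j,t-j)/2$. Finally, if $x$ bounds the $\delta$-quantile of $\pi$ on all of $\mathcal G_\Delta$, the tail bound gives $\mathbb P(\mathrm{Reg}^\beta_M(T)>x)\le\delta$. ∎

### C.2 Proof of Corollary 5

Apply Theorem 4 to the algorithm that alternates between the arms for $2m$ rounds and then starts $\pi$ afresh. On Gaussian instances, the resulting bonus rule satisfies
$$\mathbb P^\beta(N_-(T)\ge k+m)\le\bar F^\pi(\Delta,T,k).$$
Its thresholds at $(j+1,j)$ and $(j,j+1)$ are infinite for $1\le j<m$. It therefore reaches $(m,m)$ on any tapes. The claim is trivial for $T\le2m$, so assume $T>2m$.

Let arm 1 be better; the other case is symmetric. By Lemma E.1, we can couple the tapes with Gaussian tapes of the same means so that all partial sums up to $T$ differ by at most $w=C'\log T$, with probability at least $1-T^{-c}$.

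Lower each of the first $m$ Gaussian entries of arm 1 by $w/m$, and raise those of arm 2 by $w/m$. On the coupling event, Lemma C.2 shows that the true run pulls arm 2 no more often than the run on these modified tapes. The modification has Euclidean norm $w\sqrt{2/m}$, so Lemma E.2(i) completes the proof. ∎

### C.3 Proof of Theorem 6

Pólya's urn ignores the rewards, so the thresholds $B_q=B$ do not depend on $q$. The urn's count $N_1(t)$ is uniform on $\{1,\dots,t-1\}$, and calibration preserves this under a tie.

Under a tie, the rule reaches a count $n$ with $|n|=t$ and then pulls arm 1 with probability $n_1/(t(t-1))$. This event implies $D(n)>B(n)$. The Gaussian tail bound gives
$$B(n)\le\sqrt{2\log(t^2/n_1)/I(n)}.\tag{4}$$

Let arm 1 be better by $\Delta$, and put $m_t=64\Delta^{-2}\log t$. We split the pulls of arm 2 according to the count $n$ at which they occur. Constants below may depend on $\Delta$ and $\varepsilon$, but not on $T$.

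*Case 1: $n_1<m_t$.* By Lemma C.2, the event $\{N_1(t)<m_t\}$ is decreasing in tape 1 and increasing in tape 2. Under a tie, its probability is at most $p_t=m_t/(t-1)$. Take the means to be $\pm\Delta/2$ and negate tape 2. For large $t$, Lemma E.2(ii) bounds the probability of the event by
$$\Phi\big(\Phi^{-1}(p_t)-\Delta/2\big)\le p_te^{\Delta\Phi^{-1}(p_t)/2}\le p_te^{-\Delta\sqrt{\log t}/2}.$$
Here we used $\Phi(z-u)\le e^{uz}\Phi(z)$ for $u\ge0$. The last bound is summable in $t$.

*Case 2: $n_1,n_2\ge m_t$.* Then $I(n)\ge m_t/2$, and (4) gives $B(n)\le\Delta/2$. Hence
$$\mathbb P(D(n)\le B(n))\le e^{-I(n)\Delta^2/8}\le t^{-4}.$$
This is summable over $n$ and $t$.

*Case 3: $n_2<m_t$.* Fix $0<\varepsilon<\min(1,\Delta)/2$. For large $t\le T$, we have $n_1\ge(1-\varepsilon)t$. Thus $I(n)\ge(1-\varepsilon)n_2$ and $t^2/n_1\le2T$. By (4), $B(n)\le\Delta-2\varepsilon$ once
$$n_2\ge u_T:=\frac{2\log(2T)}{(1-\varepsilon)(\Delta-2\varepsilon)^2}.$$
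A further pull of arm 2 then requires $\hat\mu_1\le\mu_1-\varepsilon$ or $\hat\mu_2\ge\mu_2+\varepsilon$. The first alternative contributes at most $\sum_tte^{-t\varepsilon^2/4}$ expected pulls. The second contributes at most $\sum_je^{-j\varepsilon^2/2}$, since arm 2 is pulled at most once at each value of $n_2$.

Altogether, $\mathbb E N_2(T)\le u_T+O(1)$. Multiply by $\Delta/\log T$, let $T\to\infty$, and then let $\varepsilon\to0$. ∎

## Appendix D. Proofs for Section 6.3

### D.1 Proof of Theorem 7

**Part 1.** Suppose $\pi'$ dominates the rule. Fix an instance whose means all equal $\mu_0$, and write $\mathbb E_0$ for expectation under it.

With means $\mu_0\mathbf 1+\varepsilon d$, regret is a constant minus $\varepsilon\langle d,N\rangle$. Let $\varepsilon\downarrow0$, using both $d$ and $-d$. It follows that $\langle d,N(t)\rangle$ has the same law for both algorithms under the tie. This holds for every $d$, so the laws of $N(t)$ agree under the tie. In particular, the first $A$ actions agree.

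Suppose the state laws agree at time $t\ge A$. Let $\phi_a$ and $\phi_a'$ be the conditional probabilities of arm $a$ for the rule and for $\pi'$. Increase $\theta_a$ alone. Domination and the analogue of (2) give, for every $j\ge1$,
$$\mathbb E[\phi_a'-\phi_a;\,N_a(t)=j]\ge0,$$
with equality at the tie. Differentiating (1) at the tie yields
$$\mathbb E_0[(\phi_a'-\phi_a)(S_a-j\mu_0);\,N_a(t)=j]\ge0.$$

Divide by $j$ and sum over $j$ and $a$. Since $\mathbb E_0U(N(t+1))$ is the same for both algorithms, we obtain
$$\mathbb E_0\sum_a(\phi_a'-\phi_a)\big(\hat\mu_a+U(N+e_a)\big)\ge0.$$
But $\phi$ puts all its mass on the unique maximizer, so $\phi'=\phi$ almost surely. Induction gives equivalence.

**Part 2.** For a state $x=(n,s)$, put $\ell_M(x)=\prod_a\mu_a^{s_a}(1-\mu_a)^{n_a-s_a}$. The probability of reaching $x$ and pulling $a$ is $w(x,a)\ell_M(x)$, where $w$ does not depend on $M$.

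These weights satisfy conservation equations. At the initial state, $\sum_aw(x,a)=1$. At any other state, $\sum_aw(x,a)$ is the sum of $w(x',a)$ over the pairs $(x',a)$ that lead to $x$ by a success or a failure. Conversely, any nonnegative solution is realized by pulling $a$ with probability proportional to $w(x,a)$. A fully randomized algorithm has $w>0$ everywhere.

Let $v_{x,i,j}$ put weight one on $(x,i)$, and on $(x',j)$ for both successors $x'$ of $(x,i)$. Adding $v_{x,i,j}-v_{x,j,i}$ to $w$ preserves the conservation equations, because both orders end in the same four states. It changes the state law only at time $|n|+1$.

For each $t\ge2$ and $i<j$, take $n=e_i+(t-1)e_j$. Let $x$ and $\tilde x$ be the states with count $n$ and exactly one success, on arm $i$ and on arm $j$ respectively. Add
$$\varepsilon_t\big[(v_{x,i,j}-v_{x,j,i})-(v_{\tilde x,i,j}-v_{\tilde x,j,i})\big].$$
Weights at time $t$ are affected only through $\varepsilon_t$ and $\varepsilon_{t-1}$. Sufficiently small positive choices therefore keep all weights positive.

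At horizon $t+1$, this perturbation moves the signed probability
$$\varepsilon_t\big(\ell_M(x)-\ell_M(\tilde x)\big)=\varepsilon_t(1-\mu_j)^{t-2}(\mu_i-\mu_j)$$
from count $n+e_j$ to count $n+e_i$. Every nonzero move is toward strictly smaller regret. At least one move is nonzero unless all means are equal.

**Part 3.** Use Part 1 with $U=1$ on the permutations of $(2,2,6,1,\dots,1)$ and $U=0$ elsewhere. A dominating bonus rule would have to be equivalent to this rule.

Consider the counts $(1,2,6)$, $(2,3,4)$ and $(1,3,5)$, padded with ones. All occur at time $t=A+6$, and at each of them the vector of empirical means has full support. To see this, give the first $n_a-1$ rewards of each arm very large values, well separated between arms. The rule then completes the required pulls one arm at a time, and each arm's last reward sets its mean arbitrarily.

Equivalence therefore forces the bonuses at these counts to be finite, with the same differences as $U$. Comparing arms 1 and 2 at the three counts gives
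$$\beta(t,1)-\beta(t,2)=1,\qquad\beta(t,2)=\beta(t,3),\qquad\beta(t,1)=\beta(t,3),$$
which is a contradiction. ∎

### D.2 Proof of Theorem 8

Call a visit to the chosen pair action 1, and any other step action 2. Let $Z$ be the sum of that pair's rewards, let $Y=0$, and include the next state-action pair in $\mathcal F_t$.

Under $\theta_0$, this is a controlled walk. The $Z$-increment has law $P_{\theta_0}$ for action 1 and is zero for action 2. By (2), the laws of $V(t)$ determine the allocation law. The likelihood ratio for $\theta$ is
$$\exp\big((\theta-\theta_0)Z-V(\psi(\theta)-\psi(\theta_0))\big).$$
Lemmas A.1 and A.2 now give the result. ∎

## Appendix E. Auxiliary Lemmas

**Lemma E.1 (Komlós, Major and Tusnády, 1976).** *Let $\xi_j$ be i.i.d. with mean zero, variance one and a finite moment generating function near zero. They can be coupled with i.i.d. standard normal variables $g_j$ so that, for all $T\ge1$ and $x>0$,*
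$$\mathbb P\Big(\max_{n\le T}\Big|\sum_{j\le n}(\xi_j-g_j)\Big|>C_1\log T+x\Big)\le C_2e^{-C_3x}.$$
*The positive constants depend only on the law of $\xi_1$.*

**Lemma E.2.** *Let $G$ be a standard Gaussian vector, $E$ a Borel set, and $p=\mathbb P(G\in E)$.*

*(i) For every vector $v$, $\mathbb P(G+v\in E)\le\Phi(\Phi^{-1}(p)+\|v\|_2)$.*

*(ii) If $E$ is closed under decreasing coordinates and $u\ge0$, then $\mathbb P(G+u\mathbf 1\in E)\le\Phi(\Phi^{-1}(p)-u)$.*

*Proof.* Part (i) is the Neyman–Pearson lemma for a Gaussian shift.

For (ii), the Gaussian isoperimetric inequality (Borell, 1975) states that the Euclidean $u$-neighborhood of a set of measure $p'$ has measure at least $\Phi(\Phi^{-1}(p')+u)$. Apply it to $E-u\mathbf 1$, whose $u$-neighborhood lies in $E$. ∎
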